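# Ghost Notes in the Harmonic Matching Pursuit of Sustained Chords

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how many false notes can arise when a chord is decomposed into harmonic atoms. We consider $M$ simultaneous, exactly harmonic notes with $K$ partials each, in the limit of long durations, and let $M\to\infty$. First, let $K\ge M\log^2M$. Assume that no partial is much weaker than the mean partial of the loudest note, and that the energies of coincident partials add. The harmonic matching pursuit then selects every note, and its worst-case number of iterations is $(1+o(1))M\log\log M$, whatever $K$ is. Second, let $K\ge M$, and allow each note to lack a fixed fraction of its partials, however small. A single signal can then have $\exp((\frac12+o(1))(\log\log M)^2)$ transcriptions into $M$ notes, no two of which share a note. This number is optimal, and we find the second-order term of its exponent. It limits every note detector, as well as the lifetime of the sub-dictionaries of an idealized fast pursuit.**

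***Index Terms*—GCD sums, harmonic atoms, lower bounds, matching pursuit, note detection, overlapping partials.**

## I. INTRODUCTION

Notes whose pitches are in a simple ratio share partials, so the partials of a chord can mimic a note that was never played. Such *ghost notes* affect any decomposition into harmonic atoms

$$h(t)=\sum_{k=1}^K\alpha_k\,g_{s,u,\xi_k}(t),\qquad g_{s,u,\xi}(t)=\frac1{\sqrt s}\,w\Big(\frac{t-u}{s}\Big)e^{i\xi t},\tag{1}$$

where $\|w\|_2=1$ and $\xi_k\approx k\xi_0$. Gribonval and Bacry [9] designed a matching pursuit for these atoms and proved that it converges. Exact convergence criteria are now available for general dictionaries (see [13]), but they do not tell which atoms get selected. On this point [9] relies on two working hypotheses: energetic atoms indicate notes, and one iteration destroys only a few local maxima of the correlation function. We determine how far these hypotheses hold in the worst case for sustained chords.

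Section II describes the signals, and Section III reduces their pursuit to a covering procedure. Section IV gives the worst-case number of iterations. Section V gives the worst-case ambiguity of a chord with missing partials. Both lower bounds come from one family of chords, introduced in Section VI. The proofs are in the Appendices.

## II. SUSTAINED CHORDS

We write $[K]=\{1,\dots,K\}$, with $K\ge3$. Logarithms are natural, and

$$\ell=\log\log M .$$

### A. Spectra and Combs

A *sustained signal* of duration $s$ is a finite sum

$$f_s=\sum_{x\in X}\alpha_x\,g_{s,0,x},\qquad e(x)=|\alpha_x|^2>0.\tag{2}$$

We call $X\subset(0,\infty)$ its *spectrum*. The *comb* of a pitch $\xi>0$ is $\xi[K]=\{\xi,2\xi,\dots,K\xi\}$. For a set $A$ of pitches, $A[K]$ is the union of their combs.

### B. Two Classes of Chords

*1) Bright Chords:* Let $A$ be a set of $M$ pitches, called the notes, and let $e_{\xi,k}$ be the energy of the $k$th partial of the note $\xi$. The chord is *$D$-bright* if, for all $\xi$, $k$ and $x$,

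$$e_{\xi,k}\ge1,\qquad \sum_{k\le K}e_{\xi,k}\le DK,\qquad e(x)=\sum_{k\xi=x}e_{\xi,k}.\tag{3}$$

Its spectrum is $A[K]$. The last relation holds on average for independent uniform phases. It holds exactly if each partial is in quadrature with the sum of the preceding ones at the same frequency.

*2) Chords With Missing Partials:* Let $0<\theta\le1$. A pitch $\eta$ is *$\theta$-plausible* for $X$ if

$$|\eta[K]\cap X|\ge\theta K .$$

A *$\theta$-transcription* of $X$ is a set $A$ of $\theta$-plausible pitches such that $X\subset A[K]$. When $e\equiv1$, the plausible pitches are those found by thresholding a harmonic sum. This case idealizes the spectral whitening that often precedes such sums [12].

## III. HARMONIC MATCHING PURSUIT OF A SUSTAINED SIGNAL

### A. Modified Pursuit

The dictionary of [9] consists of single Gabor atoms and of families $g_k=g_{s,u,\xi_k}$, $k\le K$, with $|\xi_k-k\xi_0|\le\Delta/s$ for a fixed tolerance $\Delta$. All scales and positions are allowed. We assume that it contains every exactly harmonic family for which $s\xi_0$ exceeds some constant.

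From a residual $R_{m-1}$, the modified pursuit selects a family (or single atom) that maximizes $\sum_k|\langle R_{m-1},g_k\rangle|^2$. It then subtracts $\sum_k\langle R_{m-1},g_k\rangle g_k$.

### B. Comb Pursuit

The *comb pursuit* starts from $X_0=X$ and repeats the following steps until $X_m$ is empty.

1) Compute $Q_{m-1}(\eta)=\sum_{x\in X_{m-1}\cap\eta[K]}e(x)$ for all $\eta>0$.
2) Select $\eta_m$ with $Q_{m-1}(\eta_m)\ge\rho_m\max Q_{m-1}$.
3) Set $X_m=X_{m-1}\setminus\eta_m[K]$.

We call $Q_{m-1}(\eta_m)$ the *gain* of the step. The pursuit is *exact* if $\rho_m=1$ for all $m$. It describes the modified pursuit of long notes, for any window (the proof is in Appendix A).

***Proposition 1:*** Fix $X$, $(\alpha_x)$ and $\varepsilon>0$, and let $s$ be large enough. For every run of the modified pursuit on $f_s$, there is an exact comb pursuit such that, at each of its steps $m$, the selected fundamental is within $\varepsilon$ of $\eta_m$ and

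$$\Big\|R_m-\sum_{x\in X_m}\alpha_xg_{s,0,x}\Big\|\le\varepsilon .$$

*Remark 1:* In practice the pitch is restricted to a range. Our upper bounds for the comb pursuit hold for any range that contains the notes. Our examples need only two octaves.

## IV. NUMBER OF ITERATIONS

Without an assumption such as (3), two notes already defeat the pursuit. Take the pitches $K-1$ and $K$, with partial energies $4^{-k}$. At step $k\le K-2$, a best comb must contain both $k(K-1)$ and $kK$, so its pitch is $k$, and it removes nothing else. Hence $K-2$ ghosts come before the first note.

For bright chords, the classical analysis of greedy covering [11] gives at most $M(1+\log(DK))$ steps. The factor $\log K$ cannot be avoided for general set systems. Coherence conditions for block pursuits [3] do not apply, since harmonic subspaces an octave apart intersect. Combs, however, are hard to cover with other combs.

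***Lemma 1:*** There are absolute constants $c,C>0$ with the following property. If $n\ge2$ and $K\ge Cn\log n$, then any $n$ combs with pitches different from $\xi$ leave at least $cK/\log n$ elements of $\xi[K]$ uncovered.

This removes the dependence on $K$, and the resulting bound is sharp (see Appendix C).

***Theorem 1:*** Fix $D>1$, let $M$ be large, and let $K\ge M\log^2M$. The implied constants below depend only on $D$.

1) On every $D$-bright chord of $M$ notes, every exact comb pursuit selects all the notes and stops after at most $M\ell+O(M)$ steps.
2) There is a $D$-bright chord of $M$ notes on which every exact comb pursuit needs at least $n\ell-O(M\sqrt\ell)$ steps to select $n$ of the notes, for each $n\le M$.

The worst-case number of iterations is therefore $(1+o(1))M\log\log M$. No rule for breaking ties or stopping early repairs the example: once a fixed fraction of the notes has been found, almost all the selected pitches are ghosts.

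## V. NOTE DETECTION WITH MISSING PARTIALS

### A. Number of Plausible Pitches

If no partial is missing and $K\ge CM\log M$, Lemma 1 shows that the $1$-plausible pitches are exactly the $M$ notes. The transcription is then unique.

Now fix $\theta<1$. An incidence bound of Gilboa and Pinchasi [8, Prop. 3.3] implies that a spectrum of size $MK$ has at most $M^{1+o(1)}$ plausible pitches. Their Cauchy–Schwarz argument, combined with the optimal estimate for GCD sums [1], [2], gives

$$M\exp\Big(O\Big(\sqrt{\log M\,\log\ell/\ell}\Big)\Big).$$

This is the best bound that we can derive from earlier work. The true order is much smaller.

Let $z_\theta$ be the number that a standard normal variable exceeds with probability $\theta$. Put $\lambda=\min(\ell,\log\log K)$ and

$$\Psi=\ell\lambda-\frac{\lambda^2}2+z_\theta\sqrt{\frac{\ell^3-(\ell-\lambda)^3}{3}}.\tag{4}$$

For $K\ge M$ this reads

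$$\Psi=\frac12(\log\log M)^2+\frac{z_\theta}{\sqrt3}(\log\log M)^{3/2}.$$

***Theorem 2:*** Fix $0<\theta<1$. As $M\to\infty$, the following holds uniformly in $K\ge3$.

1) Every spectrum with at most $MK$ frequencies has at most $M\exp(\Psi+o(\ell^{3/2}))$ pitches that are $\theta$-plausible.
2) Some spectrum has at least $\exp(\Psi-o(\ell^{3/2}))$ pairwise disjoint $\theta$-transcriptions, each with exactly $M$ notes.

The proof is in Appendix D. The term $\Psi$ dominates the error as soon as $\log\log K/\sqrt\ell\to\infty$.

### B. A Limit for Every Detector

Take $X$ from part 2), and set $\alpha_x=1$ in (2). For every $r\ge1$, the number $1$ is a sum of $r$ complex numbers of modulus one. Each transcription therefore writes the *same signal* $f_s$ as a sum of $M$ harmonic notes. Every note has at least $\theta K$ partials of amplitude one, and its other partials vanish.

Since the transcriptions are disjoint, a list of pitches that contains half the notes of each has length at least $M\exp(\Psi-o(\ell^{3/2}))$. This applies to any method, including penalized pursuits [9] and optimal transport [6]. By part 1), listing the plausible pitches attains this length and misses no note.

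### C. Lifetime of a Sub-Dictionary

In the comb model, the fast pursuit of [9] stores the $L$ pitches of largest correlation and takes the smallest stored value as a threshold. It selects among the stored pitches and discards those that fall below the threshold. The complexity estimate of [9] assumes that this sub-dictionary lasts a number of steps proportional to $L$.

On the signal above, with $K\ge M$, let $L$ be the number of plausible pitches. The threshold is at least $\theta K$, and $|X|\le MK$. The sub-dictionary is thus empty after at most

$$M/\theta=L\exp\big(-(\tfrac12+o(1))(\log\log L)^2\big)\tag{5}$$

steps. Lowering the threshold by a constant factor does not change this order.

Conversely, suppose that each stored pitch must lose a fixed fraction of its $K$ partials before it is discarded. Part 1), applied to the set of removed frequencies, shows that no lifetime is of smaller order than (5).

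## VI. CHORDS WITH MANY SHARED PARTIALS

Given a large $\mu$, let $\mathcal P$ be the set of primes in $(\mu^2,e^\mu]$. Define a completely multiplicative function $\psi$ by

$$\psi(p)=\frac{\mu}{\log p}\quad(p\in\mathcal P),\qquad\psi(p)=1\quad(p\notin\mathcal P).\tag{6}$$

We take for pitches a set of integers on which $\psi$ is nearly constant. Most of their partials then have an abnormally large value of $\psi$, and there are few such integers. This follows the principle of Erdős's multiplication table argument [5], with a weight in the spirit of the resonance method [15], [1].

***Lemma 2:*** Let $M$ be large and $\mu=(\log M)/(8\ell)$. There are $Y\ge1$ and a set $G\subset[Y,2Y)\cap[1,\sqrt M]$ of at least $\log M$ integers, with all their prime factors in $\mathcal P$, such that for all $K$ and $t$

$$\big|\{\xi k:\ \xi\in G,\ k\in[K],\ \log\psi(k)\ge t\}\big|\le e^{3\ell-t}|G|K.\tag{7}$$

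Theorem 1 depends on the lower tail of $\log\psi(k)$, and Theorem 2 on its quantiles.

***Lemma 3:*** Let $\log\mu=\ell+O(\log\ell)$, and let $k$ be uniform on $[K]$.

1) If $e^\mu\le K$, then $\mathbb P(\log\psi(k)<5\ell)\le e^{-\ell+O(\sqrt\ell)}$.
2) For fixed $0<\theta<1$ and $\varepsilon>0$, there is $\kappa>0$ such that, for large $M$ and all $K\ge3$,

$$\mathbb P\big(\log\psi(k)\ge\Psi-\varepsilon\ell^{3/2}\big)\ge\theta+\kappa,\qquad\mathbb P\big(\log\psi(k)>\Psi+\varepsilon\ell^{3/2}\big)\le\theta-\kappa .$$

The three lemmas are proved in Appendix B.

## VII. CONCLUSION

On bright chords with enough partials, the harmonic matching pursuit finds every note. In the worst case it spends about $\log\log M$ atoms per note. When even one percent of the partials may be missing, the signal no longer determines the notes, and (4) measures the largest possible ambiguity.

These results are asymptotic and assume exact harmonicity. Proposition 1 gives no bound on the duration that it requires. We also do not know the worst-case number of iterations for perfectly flat notes ($D=1$), for which the upper bound of Theorem 1 still holds.

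## APPENDIX A
## PROOF OF PROPOSITION 1

The quantity $|\langle g_{s,0,x},g_{s',u,\xi}\rangle|$ depends only on $(s'/s,\ u/s,\ s(\xi-x))$. It tends to zero when this triple leaves every compact subset of $(0,\infty)\times\mathbb R^2$. For a continuous compactly supported window, this follows from the size of the supports and the Riemann–Lebesgue lemma. The general case follows by density.

An exact comb pursuit has at most $|X|$ steps. It is therefore enough to show that every sequence of runs with $s\to\infty$ has a subsequence that converges, step by step, to an exact comb pursuit. Assume that

$$R_{m-1}=\sum_{x\in X_{m-1}}\alpha_xg_{s,0,x}+o(1),\qquad X_{m-1}\neq\emptyset .$$

Let $(g_k)$ be the selected family, with scale $s'$ and fundamental $\xi_0$. For a single atom, put $\xi_0=\xi_1$ and $g_k=0$ for $k\ge2$. Along a subsequence, the limits $b_{x,k}=\lim|\langle g_{s,0,x},g_k\rangle|^2\le1$ exist for $x\in X_{m-1}$.

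Testing with exactly harmonic families at scale $s$ shows that the selected correlation is at least $\max Q_{m-1}-o(1)$. Hence some $b_{x,k}$ is positive. Whenever $b_{x,k}>0$, we have $s'\asymp s$ and $\xi_k\to x$, so that $\xi_0\to x/k$. Thus $\xi_0$ has a limit $\eta$, and $b_{x,k}=0$ unless $x=k\eta$. The selected correlation tends to

$$\sum_{k:\ k\eta\in X_{m-1}}e(k\eta)\,b_{k\eta,k}\le Q_{m-1}(\eta).$$

It follows that $\eta$ maximizes $Q_{m-1}$ and that all these $b_{k\eta,k}$ equal one. The update then subtracts $\sum_{x\in X_{m-1}\cap\eta[K]}\alpha_xg_{s,0,x}+o(1)$, which completes the induction. ∎

## APPENDIX B
## PROOFS OF THE LEMMAS

Let $k$ be uniform on $[K]$, and let $v_p$ denote the exponent of the prime $p$. We use the bound $\mathbb P(d\mid k)\le1/d$, the estimates of Chebyshev and Mertens, and three standard facts.

- **(F1)** For $2\le z\le K/2$, at least $c_1K/\log z$ integers in $(K/2,K]$ have no prime factor $\le z$, where $c_1>0$ is absolute. This is the fundamental lemma of the sieve when $z$ is below a small power of $K$, and follows by counting primes otherwise [16].
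- **(F2)** If $F$ is multiplicative and $0\le F\le1$, then $\mathbb EF(k)\ll\exp(-\sum_{p\le K}(1-F(p))/p)$ [10, Th. 01].
- **(F3)** (Kubilius model.) Let $2\le y\le K$ and $u=\log K/\log y$. Then $(v_p(k))_{p\le y}$ is within $O(u^{-u}+K^{-1/2})$, in total variation, of independent variables $V_p$ with $\mathbb P(V_p\ge j)=p^{-j}$. This form is due to Tenenbaum; see [7, Lemma 2.1].

### A. Proof of Lemma 1

A comb $\eta[K]$ meets $\xi[K]$ only if $\eta/\xi$ is rational, say $a/b$ in lowest terms. Then $k\xi\in\eta[K]$ implies $k=aj$ with $bj\le K$. If $a=1$, then $b\ge2$ and $k\le K/2$. Among the indices $k>K/2$, each of the $n$ combs therefore covers only multiples of one integer $a\ge2$.

Consider the integers counted in (F1). If $a\le z$, it divides none of them. If $a>z$, it divides at most $K/z$ of them. So at least $c_1K/\log z-nK/z$ indices are uncovered. Take $z=\frac12Cn\log n$ with $C$ large. ∎

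### B. Proof of Lemma 2

Let $\mathcal N$ be the set of positive integers with all their prime factors in $\mathcal P$. We have $1\le\psi(p)\le p/2$ on $\mathcal P$, so $Z=\sum_{d\in\mathcal N}\psi(d)/d$ is finite. Give $d\in\mathcal N$ the probability $\psi(d)/(dZ)$. Its exponents are independent geometric variables, and

$$\mathbb E\log d=\sum_{p\in\mathcal P}\frac{\psi(p)\log p}{p-\psi(p)}\le2\mu\sum_{p\in\mathcal P}\frac1p\le2\mu\log\mu\le\frac{\log M}4 .$$

With probability at least $1/2$, we thus have $1\le\psi(d)\le d\le\sqrt M$.

Sort these $d$ according to the dyadic intervals $[Y,2Y)\ni d$ and $[W,2W)\ni\psi(d)$. There are at most $\log^2M=e^{2\ell}$ classes, so one class $G$ has probability at least $e^{-2\ell}/2$. Each of its elements has probability at most $2W/(YZ)$. Therefore

$$2YZ/W\le8e^{2\ell}|G|\le e^{3\ell}|G|.\tag{8}$$

Call the largest divisor of $x$ in $\mathcal N$ its *$\mathcal P$-part*. Sorting integers by their $\mathcal P$-part gives $\sum_{x\le U}\psi(x)\le UZ$. Every $x$ counted in (7) satisfies $x\le2YK$ and $\psi(x)\ge We^t$. There are at most $2YKZ/(We^t)$ such integers, and (8) gives (7).

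Finally, $W<2Y$, so (8) implies $|G|\ge e^{-3\ell}Z$. Since

$$\log Z\ge\sum_{\mu^2<p\le\mu^4}\frac{\psi(p)}p\gg\frac{\mu}{\log\mu},$$

we get $|G|\ge\log M$. ∎

### C. Proof of Lemma 3

*Part 1):* Let $\sigma=\ell^{-1/2}$. We have $\sum_{p\in\mathcal P}1/p=\ell+O(\log\ell)$. Each range $e^{-j-1}\mu<\log p\le e^{-j}\mu$ contributes $O(1)$ to this sum, so

$$\sum_{p\in\mathcal P}\frac{\psi(p)^{-\sigma}}p\ll\sum_{j\ge0}e^{-j\sigma}\ll\sqrt\ell .$$

By (F2), the probability in question is at most $e^{5\ell\sigma}\,\mathbb E\psi(k)^{-\sigma}\le e^{-\ell+O(\sqrt\ell)}$.

*Part 2):* Consider a sequence along which $M\to\infty$ and $\lambda/\ell\to\tau\in[0,1]$. We claim that

$$\frac{\log\psi(k)-\ell\lambda+\lambda^2/2}{\ell^{3/2}}\longrightarrow\sigma N\quad\text{in law},\qquad\sigma^2=\frac{1-(1-\tau)^3}3,\tag{9}$$

where $N$ is standard normal. If $K\le\mu^2$, then $\psi(k)=1$ and $\lambda=O(\log\ell)$, so (9) holds with $\sigma=0$.

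Otherwise, put $y=K^{1/\log\ell}$, which tends to infinity. The integer $k$ has at most $\log\ell$ prime factors above $y$, and they contribute $O(\ell\log\ell)$ to $\log\psi(k)$. Squares of primes of $\mathcal P$ divide $k$ with probability $o(1)$. By (F3), we may therefore replace $\log\psi(k)$ by

$$\sum_{p\in\mathcal P,\ p\le y}I_p\log\psi(p),$$

where the $I_p$ are independent Bernoulli variables of mean $1/p$. Mertens' estimate, in the variable $v=\log\log p$, gives

$$\sum_{p\in\mathcal P,\ p\le y}\frac{(\log\psi(p))^j}p=\int_0^\lambda(\ell-v)^j\,dv+O(\ell^j\log\ell),\qquad j=1,2 .$$

Each term $I_p\log\psi(p)$ is $O(\ell)$. So (9) follows from Lindeberg's theorem if $\tau>0$, and from Chebyshev's inequality if $\tau=0$.

Under the normalization of (9), $\Psi$ tends to $\sigma z_\theta$. Since $\sigma\le1$, the first probability of the lemma has lower limit at least $\mathbb P(N>z_\theta-\varepsilon/2)>\theta$. The second has upper limit at most $\mathbb P(N\ge z_\theta+\varepsilon/2)<\theta$. These bounds do not depend on $\tau$, so uniformity in $K$ follows by extracting subsequences. ∎

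## APPENDIX C
## PROOF OF THEOREM 1

### A. Upper Bound

We prove a statement for any weakness sequence. Suppose that $n\ge2$, $K\ge Cn\log n$ and

$$\sum_{m\le n}\rho_m\ge M\big(1+\log(c^{-1}D\log n)\big).\tag{10}$$

Then the pursuit stops within $n$ steps and selects every note. Part 1) is the case $\rho_m=1$, $n=M\ell+O(M)$.

Let $E_m=\sum_{x\in X_m}e(x)$ and $b=cK/\log n$. Suppose that $m\le n$ and $X_{m-1}\neq\emptyset$. Some note has not yet been selected, so $\max Q_{m-1}\ge b$ by Lemma 1. The $M$ notes cover $X_{m-1}$, so we also have $\max Q_{m-1}\ge E_{m-1}/M$. Step $m$ therefore lowers the potential

$$\Phi(E)=\int_0^E\frac{du}{\max(b,u/M)}$$

by at least $\rho_m$. Now $E_0\le DMK$, and $\Phi(DMK)$ is the right side of (10). Hence the spectrum is exhausted within $n$ steps. By Lemma 1 again, this cannot happen while some note is unselected.

### B. Lower Bound

*1) The Notes:* Take $G$ from Lemma 2. Let $A$ consist of $\lfloor M/|G|\rfloor$ copies $\omega G$, where the factors $\omega\in[1,3/2]$ have pairwise irrational ratios. Add fewer than $\sqrt M$ pitches of $[Y,3Y]$, each incommensurable with all the others, to reach $|A|=M$.

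Let $r(x)$ be the number of notes whose comb contains $x$. Call $x$ *thin* if $r(x)<e^\ell$. To count the pairs $(\xi,k)$ with $k\xi$ thin, use (7) when $\log\psi(k)\ge5\ell$, and part 1) of Lemma 3 otherwise. This gives

$$\sum_{x\text{ thin}}r(x)\le\delta MK,\qquad\delta=e^{-\ell+C'\sqrt\ell},\tag{11}$$

for an absolute constant $C'\ge1$.

*2) The Energies:* Put

$$q=\lceil\ell\rceil,\qquad\beta=\frac{q-2}{q-1},\qquad a_j=(D-1)K(1-\beta)\beta^{j-1},\qquad b=q^4\delta K .$$

Let $J$ be the largest integer with $qa_J\ge b$. Since $\log(1/\beta)=q^{-1}+O(q^{-2})$, we have

$$q\big(\ell-O(\sqrt\ell)\big)\le J\le q\ell .$$

Split each copy $\omega G$ into *groups* of $q$ notes, leaving fewer than $q$ notes over. Give each group its own primes $p_1,\dots,p_J$ in $(K/2,K]$. At most $M\ell$ primes are needed, and they exist because $K\ge M\log^2M$.

For a note $\xi$ of the group, set $e_{\xi,p_j}=1+a_j$. All other partials have energy one. Since $\sum_ja_j\le(D-1)K$, the chord is $D$-bright.

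We call the frequencies $\xi p_j$ *accents*. Those of one note form a *row*, and those of one prime form a *column*. The energy $e(x)$ is the sum of the *background* $r(x)$ and, at an accent, of the *accent energy* $a_j$.

*3) Accents on a Comb:* Each column lies in a comb. Indeed, with $v=\lfloor K/(2Y)\rfloor$, the pitch $\omega p/v\in[Y,4Y]$ has $\omega dp$ as its partial of index $dv\le K$, for every $d\in G$.

Conversely, suppose that two accents with primes $p\ne p'$ are the partials of indices $l$ and $l'$ of one comb. They are commensurable, so they have the form $\omega dp$ and $\omega d'p'$, with $l'dp=ld'p'$. As $d'\le\sqrt M<p$, the prime $p$ divides $l$, and hence $l=p$. Likewise $l'=p'$, so $d=d'$. The same argument shows that all accents are distinct.

Any two accents on a comb thus share a row or a column. It follows that *all the accents on a comb lie in a single row or in a single column*.

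*4) Steps Driven by the Background:* Fix an exact run. Call a step *noisy* if its gain is at least $b$ and the background supplies at least a fraction $1/q$ of that gain. Let $B_m=\sum_{x\in X_m}r(x)$, so that $B_0=MK$. By (11), the gain of step $m$ is at least

$$\frac1M\sum_{\xi\in A}Q_{m-1}(\xi)\ge\frac1M\sum_{x\in X_{m-1}}r(x)^2\ge\frac{e^\ell}M\,(B_{m-1}-\delta MK).$$

While $B_{m-1}\ge2\delta MK$, a noisy step therefore multiplies $B$ by at most $1-e^\ell/(2qM)$. Since $\delta\ge e^{-\ell}$, this happens at most $1+2q\ell Me^{-\ell}$ times. Afterwards, each noisy step lowers $B$ by at least $b/q$, which happens at most $2M/q^3$ times. For large $M$, there are thus at most $3M/q^3$ noisy steps.

Call a group *spoiled* if a noisy step removes one of its accents. By 3), at most $3M/q^3$ groups are spoiled.

*5) Unspoiled Groups:* We claim that the columns of an unspoiled group are removed whole, one per step, in order. Suppose that exactly its columns $j,\dots,J$ remain, and consider the next step that removes one of its accents.

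Column $j$ lies in a comb, so the gain of this step is at least $qa_j\ge b$. The step is not noisy, so it removes more than $(q-1)a_j$ of accent energy. By 3), this energy comes from one row or one column of the group. However:

- a row holds at most $a_j/(1-\beta)=(q-1)a_j$;
- a later column holds at most $q\beta a_j\le(q-1)a_j$;
- a proper subset of column $j$ holds at most $(q-1)a_j$.

The step therefore removes all of column $j$ and no other accent, which proves the claim.

The comb of a note in the group contains a whole row, so by 3) it contains no column. That note is thus selected only after the $J$ steps spent on its group. Different groups use different steps.

Only $O(M/\ell)$ notes lie outside the unspoiled groups, since $|G|\ge e^\ell$. Selecting $n$ notes therefore takes at least

$$\frac{n-O(M/\ell)}q\,J\ge n\ell-O(M\sqrt\ell)$$

steps. ∎

## APPENDIX D
## PROOF OF THEOREM 2

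Fix $\varepsilon>0$. It suffices to prove both bounds, for large $M$, with $2\varepsilon\ell^{3/2}$ in place of $o(\ell^{3/2})$.

### A. An Entropy Inequality

Let $\nu$ be a finitely supported probability on $\mathbb Z$ with entropy $H$, and let $0<\gamma\le1/2$. Then

$$\nu\{j:\ \nu_{j+1}>\gamma\nu_j\}\le\frac{2H}{\gamma\log(1/\gamma)}.\tag{12}$$

To see this, let $\delta=1-\max_j\nu_j$. We have $H\ge-\log(1-\delta)\ge\delta$ and $H\ge\delta\log(1/\delta)$. If $\delta<\gamma/2$, the mode of $\nu$ is not in the set, whose mass is then at most $\delta\le H$. If $\delta\ge\gamma/2$, the two bounds on $H$, used for $\delta>1/e$ and $\delta\le1/e$ respectively, show that the right side of (12) is at least one.

### B. Upper Bound

We show that a pitch $\eta$ can be guessed from a typical partial $k\eta$ with probability about $1/\psi(k)$. Few typical partials can then coincide. Using a quantile of the log-probability in this way is familiar from second-order coding theorems [14].

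*1) Notation:* Let $G$ now be any nonempty set of at most $M^2$ plausible pitches. It is enough to bound such sets, since the claimed bound is $o(M^2)$. Use (6) with $\mu=\ell\log M$, and put $T=\ell\log\ell$.

Fix a representative in each class of commensurable positive reals, and define $v_p(x)$ as the exponent of $p$ in the ratio of $x$ to its representative. For $\eta\in G$ and a prime $p>\mu^2$, let $S_p(\eta)$ be the set of pitches of $G$ that are commensurable with $\eta$ and have the same exponents as $\eta$ at all primes below $p$.

Let $\nu_p^-$, $\nu_p^0$ and $\nu_p^+$ be the fractions of $S_p(\eta)$ on which $v_p$ equals $v_p(\eta)-1$, $v_p(\eta)$ and $v_p(\eta)+1$. Let $H_p$ be the entropy of $v_p$ on $S_p(\eta)$. For $\eta$ uniform on $G$, the chain rule gives

$$\sum_{p>\mu^2}\mathbb EH_p\le\log|G|\le2\log M.\tag{13}$$

Call $p>\mu^2$ *branching* if $v_p$ is nonconstant on some $S_p(\eta)$. Each branching prime strictly refines a partition of $G$, so there are fewer than $M^2$ of them. At the other primes, $\nu_p^\pm=0$.

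*2) Typical Pairs:* Let $(\eta,k)$ be uniform on $G\times[K]$, and let $d$ be the part of $k$ composed of primes $\le\mu^2$. Call the pair *typical* if the following hold.

- (i) We have $d\le e^T$, the quotient $k/d$ is squarefree, and $k$ has at most $T$ prime factors in $\mathcal P$.
- (ii) No branching prime above $e^\mu$ divides $k$.
- (iii) We have $\sum_{p>\mu^2}\nu_p^-/(p\nu_p^0)\le T$.
- (iv) Every $p\in\mathcal P$ that divides $k$ satisfies $p\nu_p^+/\nu_p^0\le\psi(p)$.

Each condition fails with probability $o(1)$, uniformly in $K$ and $G$.

For (i), both $\log d$ and the number of prime factors in $\mathcal P$ have mean $O(\ell)$, and $\sum_{p>\mu^2}p^{-2}=o(1)$. Condition (ii) fails with probability at most $M^2e^{-\mu}$.

For (iii), we have $\mathbb E(\nu_p^-/\nu_p^0)\le1$ by conditioning on $S_p(\eta)$. The sum thus has mean at most $\sum_{p\in\mathcal P}1/p+M^2e^{-\mu}=O(\ell)$.

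For (iv), apply (12) on each $S_p(\eta)$ with $\gamma=\psi(p)/p\le p^{-1/2}$. As $k$ and $\eta$ are independent, (13) bounds the probability of failure by

$$\sum_{p\in\mathcal P}\frac1p\cdot\frac{4p\,\mathbb EH_p}{\psi(p)\log p}=\frac4\mu\sum_{p\in\mathcal P}\mathbb EH_p\le\frac8\ell .$$

*3) Guessing the Pitch:* Given $x>0$ and an integer $1\le d\le e^T$, start from the set of pitches of $G$ that are commensurable with $x$ and have the same exponents as $x/d$ at all primes $\le\mu^2$. Then go through the primes $p>\mu^2$ in increasing order.

At the prime $p$, let $\nu$ be the distribution of $v_p$ on the current set, and let $j=v_p(x)$. Keep either the pitches with $v_p=j$ or those with $v_p=j-1$, with probabilities proportional to $\nu_j$ and $\nu_{j-1}/p$. Give up if no such pitch exists. Only finitely many primes matter, and at most one pitch remains at the end.

Suppose that $x=k\eta$ for a typical pair, and that $d$ is the part of $k$ defined in 2). The procedure returns $\eta$ with probability

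$$\prod_{p>\mu^2,\ p\nmid k}\Big(1+\frac{\nu_p^-}{p\nu_p^0}\Big)^{-1}\prod_{p>\mu^2,\ p\mid k}\Big(1+\frac{p\nu_p^+}{\nu_p^0}\Big)^{-1}\ \ge\ e^{-T}\prod_{p\in\mathcal P,\ p\mid k}\frac1{2\psi(p)}\ \ge\ \frac{e^{-2T}}{\psi(k)} .$$

For fixed $x$ and $d$, these probabilities sum to at most one. Summing over $d$, we find that each $x$ equals $k\eta$ for at most $e^{t+3T}$ typical pairs with $\log\psi(k)\le t$.

*4) Counting:* Take $t=\Psi+\varepsilon\ell^{3/2}$. At least a fraction $\theta$ of all pairs satisfy $k\eta\in X$. By Lemma 3, at most a fraction $\theta-\kappa$ have $\log\psi(k)>t$. A fraction $o(1)$ are not typical. Hence

$$\frac\kappa2\,|G|K\le|X|\,e^{t+3T}\le MK\,e^{t+3T}.$$

Since $T=o(\ell^{3/2})$, this proves part 1).

### C. Lower Bound

Let $t=\Psi-\varepsilon\ell^{3/2}$. If $t\le\varepsilon\ell^{3/2}$, a single transcription is enough, and any chord provides one. Assume otherwise, and take $\mu$ and $G$ from Lemma 2.

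*1) A Spectrum Covered Many Times:* Let $\mathcal K$ be the set of $k\in[K]$ with $\log\psi(k)\ge t$ and with $\mathcal P$-part at most $M$. The logarithm of the $\mathcal P$-part has mean $O(\mu)=o(\log M)$, so Lemma 3 gives $|\mathcal K|\ge(\theta+\kappa/2)K$. By (7), the product set $G\mathcal K$ has at most $e^{3\ell-t}|G|K$ elements.

Join a pitch $\xi\in G$ to a frequency $x\in G\mathcal K$ when $x\in\xi[K]$. Every pitch has degree at least $(\theta+\kappa/2)K$. Put $r=\kappa e^{t-3\ell}/4$. As long as possible, delete a frequency of degree less than $r$ or a pitch of degree less than $\theta K$.

The deletions of frequencies remove at most $\kappa|G|K/4$ edges in all. Every deleted pitch has lost more than $\kappa K/2$ of those edges. So at least half of the pitches survive.

Let $G'$ and $X'$ be the surviving pitches and frequencies. Every pitch of $G'$ is $\theta$-plausible for $X'$. Every $x\in X'$ lies in at least $r$ of their combs, and in particular $r\le\sqrt M$.

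*2) Splitting Into Transcriptions:* The neighborhood of $x\in X'$ is

$$\{\xi\in G':\ \xi\mid x,\ \xi\ge x/K\}.$$

It is determined by its own least element and by the $\mathcal P$-part of $x$, which is at most $M^{3/2}$. There are thus at most $M^2$ different neighborhoods.

Color the pitches of $G'$ independently and uniformly with $n=\lfloor r/(4\log M)\rfloor$ colors. Note that $\log n=t-O(\ell)\to\infty$. A given neighborhood misses a given color with probability at most $e^{-r/n}\le M^{-4}$. By the union bound, some coloring gives every color to every neighborhood. Its $n$ color classes are $\theta$-transcriptions of $X'$.

*3) Adjusting the Size:* Take $\lfloor nM/(2|G'|)\rfloor$ copies $(\omega G',\omega X')$, where the factors $\omega\in[1,3/2]$ have pairwise irrational ratios. Let $X$ be the union of the sets $\omega X'$. We obtain between $nM/4$ and $nM/2$ plausible pitches, partitioned by color into $n$ transcriptions of $X$.

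At least $n/2$ of these transcriptions have at most $M$ notes. Keep $\lfloor n/4\rfloor$ of them, and complete each to exactly $M$ notes with distinct unused pitches. There are enough pitches for this, and adding a plausible pitch preserves a transcription. Since

$$\log\lfloor n/4\rfloor=t-O(\ell)\ge\Psi-2\varepsilon\ell^{3/2},$$

this proves part 2). ∎
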